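\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\title{A short proof of Chow's criterion for stable phase-locking\\
in heterogeneous neuronal networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Chow's criterion for the linear stability of
phase-locked states in a heterogeneous network of $N$ all-to-all coupled
neurons. The criterion says that a state is stable if the series for the
perturbed firing times can be truncated and has positive coefficients. We
assign to each future spike the weighted mean of the perturbations it has
received so far. In every cycle these means are all drawn toward one point,
so they lie in nested intervals that shrink geometrically. The
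Perron--Frobenius theorem is not needed. The proof gives an explicit rate,
which is attained in some networks. It extends to small negative
coefficients within a cycle, and to untruncated positive series whose tails
shrink by at least a fixed factor at every lag.
\end{abstract}

\section{Introduction}

Neurons that interact through synaptic pulses can settle into periodic
firing with fixed phase differences. Such a pattern can be observed only if
it recovers from small errors in the firing times. Here we give an
elementary proof of a basic sufficient condition for this recovery.

The early stability theory dealt mostly with identical
neurons~\cite{mirollo,vrees,gerstner}. Chow~\cite{chow} extended the spike
response analysis of Gerstner {\em et al.}~\cite{gerstner} to unequal drives
and arbitrary phases. To first order, the shift of each spike is a series in
the shifts of the earlier spikes. His main result (Theorem~1 of
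Ref.~\cite{chow}) is that the locked state is linearly stable if this series
can be truncated and its coefficients are positive. His proof removes the
interactions within a cycle by repeated substitution, forms a block
companion matrix, checks that it is stochastic and primitive, and applies
the Perron--Frobenius theorem.

Related problems have been treated without eigenvalues by following the
largest and smallest perturbations. This was done for inhibitory
pulse-coupled networks by Timme and Wolf~\cite{timme} and by Jahnke {\em et
al.}~\cite{jahnke}, and it is the standard method for consensus with
delays~\cite{bertsekas,blondel}. It is the simplest earlier route to Chow's
theorem that we know. It has two stages. One shows that the extremes never
move outward, and then that they move inward over a long enough block of
time. The block is needed because an extreme perturbation stays in the
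memory of the network for several cycles.

We avoid this by following the future spikes rather than the past ones. A
spike that has not yet occurred has already received some of its inputs, and
we call the weighted mean of their shifts its {\em forecast}. A past
perturbation never changes, but every forecast is updated in every cycle,
and all are updated with the same new spikes. Their range therefore
contracts at each step, and Chow's theorem follows by a single induction.

The ingredients have a long history. That averages with a common part lie
closer together than their inputs goes back to Markov and Doeblin (see
Ref.~\cite{seneta}). Using partial sums of a recurrence as its state is the
observer form of linear systems theory~\cite{kailath}. For a scalar
recurrence our rate is the Enestr\"om--Kakeya bound~\cite{kakeya}, and the
ratios that define it are the hazard rates used by Berenhaut and
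Lund~\cite{berenhaut} to bound the convergence of renewal sequences.
Doeblin's argument is applied to the renewal equation in
Ref.~\cite{gabriel}. The closest neuronal work is Ref.~\cite{jahnke}, where
the phase shift of a neuron is averaged with that of each spike it receives.
Our contribution is to observe that normalized partial sums turn Chow's
network recurrence into a one-step contraction.

In Sec.~\ref{sec:model} we recall the model and the perturbation series. In
Sec.~\ref{sec:stab} we prove Chow's theorem, give a tolerance for negative
coefficients within a cycle, and look at two neurons. In
Sec.~\ref{sec:long} we replace truncation by a condition on the tails of the
series. We compare the proofs in Sec.~\ref{sec:disc}. As in
Ref.~\cite{chow}, stability always means linear stability.

\section{Model}\label{sec:model}

Neuron $i$ fires when its potential
\begin{equation}
v_i(t)=I_i+\sum_m\eta\bigl(t-t_i(m)\bigr)
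+J\sum_{j\ne i}\sum_m\epsilon\bigl(t-t_j(m)\bigr)
\label{srm}
\end{equation}
rises through the threshold $1$. Here $t_j(m)$ is the $m$th firing time of
neuron $j$, $I_i$ is the drive, and $J$ is the coupling strength. The
recovery kernel $\eta$ and the synaptic kernel $\epsilon$ vanish for
$t\le0$.

Suppose there is a locked solution $t_i(n)=(n+\phi_i)T$ with
$0\le\phi_i<1$. We displace these times by $\delta_i(n)$ and call $n$ the
cycle. To first order, the condition $v_i(t_i(n))=1$ becomes
\[
\sum_{l\ge0}\sum_{j=1}^N c_{ij}(l)\,[\delta_i(n)-\delta_j(n-l)]=0 .
\]
Here $c_{ii}(0)=0$, $c_{ii}(l)=\dot\eta(lT)$ for $l\ge1$, and
$c_{ij}(l)=J\dot\epsilon\bigl((l+\phi_i-\phi_j)T\bigr)$ for $j\ne i$. The
sum $\dot v_i=\sum_{l,j}c_{ij}(l)$ is the slope of the potential at
threshold, which the model takes to be positive. With
$a_{ij}(l)=c_{ij}(l)/\dot v_i$ we obtain
\begin{equation}
\delta_i(n)=\sum_{l\ge0}\sum_{j=1}^N a_{ij}(l)\,\delta_j(n-l),
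\qquad \sum_{l\ge0}\sum_{j=1}^N a_{ij}(l)=1 .
\label{series}
\end{equation}
This is Eq.~(4.5) of Ref.~\cite{chow}. The perturbations with $n<0$ are
given, and (\ref{series}) holds for $n\ge0$. The terms with $l=0$ come from
earlier spikes of the same cycle, so the equation determines the
perturbations one by one. Spikes with equal phases are taken in a fixed
order (but see Remark~\ref{rem:scope}).

To truncate the series is to drop the terms with $l$ greater than some
$L\ge1$, both in (\ref{series}) and in $\dot v_i$. The last $L$ cycles then
determine the next one, which defines a linear {\em return map} on
$\mathbb R^{NL}$. A constant perturbation is a shift of the time origin, and
is fixed by this map. In Ref.~\cite{chow} a state is stable when the other
$NL-1$ eigenvalues lie strictly inside the unit circle. Equivalently, from
any bounded initial perturbation all the $\delta_i(n)$ converge
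exponentially to a common constant. We use the second form as the definition
when the series is not truncated.

\section{Stability of phase-locking}\label{sec:stab}

We write
\[
A_i(l)=\sum_{m\ge l}\sum_{j=1}^N a_{ij}(m)
\]
for the weight that neuron $i$ gives to spikes at least $l$ cycles old. The
following is Chow's theorem with a rate added. The coefficients within a
cycle need only be nonnegative. Those that refer to later spikes are zero in
any case.

\begin{theorem}\label{thm:main}
Suppose the series (\ref{series}) is truncated at $L$, with $a_{ij}(0)\ge0$
and $a_{ij}(l)>0$ for all $i,j$ and $1\le l\le L$. Then the locked state is
stable. More precisely, let
\begin{equation}
\theta=N\min_{i,j,\;1\le l\le L}\frac{a_{ij}(l)}{A_i(l)}\in(0,1].
\label{theta}
\end{equation}
If the initial perturbations lie in a closed interval $K_0$ of length $D$,
then there is a $\delta_*\in K_0$ with
\begin{equation}
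|\delta_i(n)-\delta_*|\le(1-\theta)^nD
\qquad\mbox{for all $i$ and all $n\ge0$.}
\label{rate}
\end{equation}
The eigenvalue $1$ of the return map is simple, and the others have modulus
at most $1-\theta$.
\end{theorem}

\noindent{\em Proof:} At the end of cycle $n$, part of the series for
$\delta_i(n+l)$ is already known. The forecast of $\delta_i(n+l)$ is the
weighted mean of that part,
\begin{equation}
f_i(n,l)=\frac1{A_i(l)}\sum_{m\ge l}\sum_j a_{ij}(m)\,\delta_j(n+l-m),
\qquad 1\le l\le L .
\label{forecast}
\end{equation}
The forecasts $f_i(-1,l)$ are means of initial perturbations, so they lie in
$K_0$. By Lemma~\ref{lem:step} below and induction, there are closed
intervals $K_0\supset K_1\supset\cdots$ of lengths $(1-\theta)^nD$ such that
$K_n$ contains every $f_i(n-1,l)$ and every $\delta_i(n)$. Their common
point $\delta_*$ satisfies (\ref{rate}).

By (\ref{rate}), every orbit of the return map is $O((1-\theta)^{n-L})$
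modulo constant vectors. Hence the $NL-1$ eigenvalues of the map induced on
that quotient have modulus at most $1-\theta$. $\Box$

\begin{lemma}\label{lem:step}
Under the hypotheses of Theorem~\ref{thm:main}, let $K$ be a closed interval
and let $n\ge0$.
\begin{enumerate}
\item[i)] If $K$ contains every $f_i(n-1,1)$, then it contains every
$\delta_i(n)$.
\item[ii)] If $K$ contains every $f_i(n-1,l)$ and every $\delta_i(n)$, then
every $f_i(n,l)$ lies in the subinterval $\theta\bar\delta(n)+(1-\theta)K$
of $K$, where $\bar\delta(n)=\frac1N\sum_j\delta_j(n)$.
\end{enumerate}
\end{lemma}

\noindent{\em Proof:} Separating the terms of cycle $n$ in (\ref{series})
and (\ref{forecast}) gives
\begin{align}
\delta_i(n)&=A_i(1)\,f_i(n-1,1)+\sum_j a_{ij}(0)\,\delta_j(n),
\label{fire}\\
f_i(n,l)&=\frac{A_i(l+1)}{A_i(l)}\,f_i(n-1,l+1)
+\sum_j\frac{a_{ij}(l)}{A_i(l)}\,\delta_j(n).
\label{update}
\end{align}
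The first term of (\ref{update}) is absent when $A_i(l+1)=0$. Both
right-hand sides are weighted means.

i) By (\ref{fire}), the largest $\delta_i(n)$ is a mean of its forecast,
which has positive weight, and of numbers no larger than itself. So it is at
most its forecast. Likewise the smallest is at least its forecast.

ii) In (\ref{update}) each $\delta_j(n)$ has weight at least $\theta/N$.
Setting aside that much of each weight gives $\theta\bar\delta(n)$. What
remains is a combination of points of $K$ with nonnegative weights that add
up to $1-\theta$. The new interval lies in $K$ because $\bar\delta(n)$ does.
$\Box$

\medskip
This completes the proof of Chow's theorem. Nothing below is needed for it.

\begin{remark}\label{rem:scope}
{\rm The proof uses only (\ref{series}), so the kernels and the coupling
strength may depend on the neurons. Taking all $a_{ij}(0)=0$ gives Lemma~1
of Ref.~\cite{chow}. The order of the phases is never used, and neurons with
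equal phases may even act on each other within a cycle. The $N$ linear
equations for cycle $n$ are then still uniquely solvable, because part i)
with $K=\{0\}$ shows that the homogeneous system has only the zero
solution.}
\end{remark}

\begin{remark}
{\rm The rate can be exact. Take a synchronous state of $N\ge2$ identical
neurons with $L=1$ and $\dot\epsilon(0)=0$. Let $h=\dot\eta(T)$ and
$s=J\dot\epsilon(T)$, and suppose $h\ge s>0$. Then $\theta=Ns/[h+(N-1)s]$. A
perturbation with zero sum is multiplied in each cycle by
$(h-s)/[h+(N-1)s]=1-\theta$.}
\end{remark}

Near synchrony with inhibition, the coefficients within a cycle can be
slightly negative. Chow showed by continuity of the eigenvalues that
stability survives sufficiently small negative entries (Corollary~1 of
Ref.~\cite{chow}). For these coefficients the intervals give an explicit
tolerance.

\begin{cor}\label{cor:neg}
Keep the hypotheses of Theorem~\ref{thm:main} for $l\ge1$, but let the
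$a_{ij}(0)$ have either sign. Put
\[
\nu=\max_i\frac1{A_i(1)}\sum_j\max\{-a_{ij}(0),0\}.
\]
If $2\nu<\theta$, then the state is stable, and for some $\delta_*$
\[
|\delta_i(n)-\delta_*|\le\frac{\rho^nD}{\theta-2\nu},
\qquad \rho=\frac{1-\theta}{1-2\nu}<1 .
\]
\end{cor}

\noindent{\em Proof:} Suppose $K_n$ contains every $f_i(n-1,l)$. Let $H_n$
be the smallest interval containing $K_n$ and every $\delta_i(n)$, and write
$|H_n|$ for its length. Equation~(\ref{fire}) can be rearranged as
\[
A_i(1)\,[\delta_i(n)-f_i(n-1,1)]
=\sum_j a_{ij}(0)\,[\delta_j(n)-\delta_i(n)].
\]
So the largest $\delta_i(n)$ exceeds its forecast by at most $\nu|H_n|$, and
the smallest falls below its forecast by at most $\nu|H_n|$. Thus
$|H_n|\le|K_n|+2\nu|H_n|$.

The proof of Lemma~\ref{lem:step} ii) does not involve the $a_{ij}(0)$.
Applied to $H_n$, it gives an interval $K_{n+1}\subset H_n$ of length
$(1-\theta)|H_n|$ that contains every $f_i(n,l)$. By induction,
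$|H_n|\le\rho^nD/(1-2\nu)$. The intervals $H_n$ and $H_{n+1}$ overlap, since
both contain $K_{n+1}$. Therefore $\bigcup_{m\ge n}H_m$ is an interval of
length at most $\sum_{m\ge n}|H_m|\le\rho^nD/(\theta-2\nu)$. The closures of
these unions are nested, and we take $\delta_*$ to be their common point.
$\Box$

\subsection{Stability for two coupled neurons}

Let $N=2$ and $\phi=\phi_2-\phi_1\ge0$. The hypotheses of
Theorem~\ref{thm:main} read
\[
J\dot\epsilon(\phi T)\ge0,\qquad
\dot\eta(lT)>0,\qquad
J\dot\epsilon(lT\pm\phi T)>0\qquad(1\le l\le L).
\]
We recover Proposition~1 of Ref.~\cite{chow} for the truncated series,
including the case of equality in the first condition.

For $L=1$, write $h=\dot\eta(T)$, $s_0=J\dot\epsilon(\phi T)$ and
$s_\pm=J\dot\epsilon(T\pm\phi T)$. Then (\ref{series}) is
\begin{equation}
\begin{aligned}
(h+s_-)\,\delta_1(n)&=h\,\delta_1(n-1)+s_-\delta_2(n-1),\\
(h+s_0+s_+)\,\delta_2(n)&=h\,\delta_2(n-1)+s_+\delta_1(n-1)+s_0\delta_1(n).
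\end{aligned}
\label{two}
\end{equation}
Suppose $h,s_\pm>0$. The number $\theta$ does not depend on $s_0$, and
Corollary~\ref{cor:neg} gives stability whenever
$s_0>-\frac12\theta(h+s_+)$.

\begin{remark}
{\rm Theorem~2 of Ref.~\cite{chow} is a separate statement about two
neurons, and we do not reprove it. It gives a necessary condition for
stability, derived by displacing the spikes of one neuron only. For $L=1$
the condition is $s_-+s_0+s_+>0$. When both neurons are displaced and the
slopes are unrestricted, it is not necessary. For example, let
$(h,s_-,s_0,s_+)=(3,1,-8,6)$. Both threshold slopes are positive, and
(\ref{two}) reduces to
$\delta_1(n)=\frac34\delta_1(n-1)+\frac14\delta_2(n-1)$ and
$\delta_2(n)=\delta_2(n-1)$. This system is stable, although
$s_-+s_0+s_+=-1$.}
\end{remark}

\section{Kernels with long memory}\label{sec:long}

The proof of Theorem~\ref{thm:main} never waits for a spike to leave the
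memory. The bound (\ref{rate}) therefore holds for $L=\infty$ with the same
proof, provided the infimum corresponding to (\ref{theta}) is positive. That
infimum can vanish when $\eta$ and $\epsilon$ decay at different rates. We
cover this case by taking two cycles at a time.

\begin{theorem}\label{thm:long}
Let the series (\ref{series}) be finite or infinite, with all
$a_{ij}(l)\ge0$ and all $a_{ij}(1)>0$. Suppose that for some
$\kappa\in(0,1]$
\begin{equation}
A_i(l+1)\le(1-\kappa)A_i(l)\qquad\mbox{for all $i$ and all $l\ge1$,}
\label{tail}
\end{equation}
and put $\theta_1=N\min_{i,j}a_{ij}(1)/A_i(1)$. If the initial perturbations
lie in a closed interval of length $D$, then for some $\delta_*$ in that
interval
\[
|\delta_i(n)-\delta_*|\le(1-\kappa\theta_1)^{\lfloor n/2\rfloor}D
\qquad\mbox{for all $i$ and all $n\ge0$.}
\]
\end{theorem}

\noindent{\em Proof:} Define $f_i(n,l)$ by (\ref{forecast}) for every
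$l\ge1$ with $A_i(l)>0$. The sums converge because the initial perturbations
are bounded. Equations (\ref{fire}) and (\ref{update}) still hold, and so
does Lemma~\ref{lem:step} i).

Suppose a closed interval $K$ contains every $f_i(n-1,l)$. By i) it contains
every $\delta_i(n)$, and so by (\ref{update}) every $f_i(n,l)$. The argument
for ii), used only at $l=1$, puts every $f_i(n,1)$ in
\[
K'=\theta_1\bar\delta(n)+(1-\theta_1)K\subset K .
\]
By i) again, every $\delta_i(n+1)$ lies in $K'$. In the update
(\ref{update}) for cycle $n+1$ these perturbations have total weight
$1-A_i(l+1)/A_i(l)\ge\kappa$. Hence every $f_i(n+1,l)$ lies in
$\kappa K'+(1-\kappa)K$, a subinterval of $K$ of length
$(1-\kappa\theta_1)|K|$. Repeating this for $n=0,2,4,\ldots$ gives nested
intervals, and their common point is $\delta_*$. $\Box$

\medskip
As an example, take the integrate-and-fire network of Ref.~\cite{chow} with
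nonsaturating synapses. For $t>0$ its kernels are finite linear combinations
of decaying real exponentials, and so is $A_i(l)$ as a function of $l\ge1$.
Suppose $a_{ij}(0)\ge0$ and $a_{ij}(l)>0$ for all $l\ge1$. Each ratio
$A_i(l+1)/A_i(l)$ is then less than $1$. As $l\to\infty$ the ratio tends to
that of the slowest exponential present, which is also less than $1$. Thus
(\ref{tail}) holds, and for this model Chow's criterion is valid without
truncation.

Theorem~\ref{thm:long} also allows the kernels to be cut off at different
lags. If $a_{ij}(l)>0$ for $1\le l\le L_{ij}$ and $a_{ij}(l)=0$ for
$l>L_{ij}$, with $1\le L_{ij}<\infty$, then (\ref{tail}) involves only
finitely many ratios, each less than $1$.

\section{Discussion and Conclusions}\label{sec:disc}

We have derived Chow's criterion from one definition, the splitting of a
sum, and the nested interval property. The recursive substitution of the
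original proof is replaced by a look at the largest and smallest shifts in a
cycle. The block matrix, its primitivity and the Perron--Frobenius theorem
are replaced by the fact that all forecasts share the term
$\theta\bar\delta(n)$.

The method of Refs.~\cite{timme,jahnke,bertsekas,blondel} is also
elementary, and it shortens when all the coefficients are positive. Even
then one must confine the future to the range of the last $L$ cycles, wait
$L$ cycles for that window to be renewed, and iterate over blocks. If $a$ is
the least coefficient with $1\le l\le L$, this gives a factor $1-Na$ every
$L$ cycles. At the cost of the definition (\ref{forecast}), the window and
the blocks disappear, and confinement and contraction become a single step.
Since $\theta\ge Na$, we get at least the same contraction in every cycle.

The earlier methods apply to sparse networks as well, whereas we have used
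the all-to-all coupling of Chow's model. Like his theorem, our results
concern the linearized firing times about a locked state that is assumed to
exist. They do not estimate its basin of attraction.

\end{document}
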